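# Exact conditions for duality and uniqueness of solutions to stationary Hamilton-Jacobi equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite horizon problems whose Lagrangian is lower semicontinuous, jointly convex, nonnegative, and zero at the origin. The Hamiltonian need only be finite near the origin, so state constraints and costs of linear growth are allowed. Conjugacy of the primal and dual value functions is shown to be equivalent to uniqueness among all nonnegative lower semicontinuous solutions of the Hamilton-Jacobi equation that vanish at the origin, convex or not. When the recession cones of the zero level sets of the value functions are subspaces, we compute the duality gap and obtain a necessary and sufficient condition for uniqueness. For even Lagrangians this condition is a test in linear algebra. An example shows that without the subspace hypothesis, the zero sets and domains of the two Lagrangians do not determine whether uniqueness holds.

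## 1. Introduction

A stationary Hamilton-Jacobi equation without discounting usually has many solutions. For convex control problems, Goebel [6, Theorem 2.1] proved that the value function is the only normalized convex solution exactly when it is conjugate to the value function of a dual problem. His growth conditions exclude state constraints and costs of linear growth, and nonconvex solutions are not covered. His sufficient condition for uniqueness [6, Theorem 3.4] requires optimal arcs to approach compact sets. We improve these results as follows.

- The equivalence holds whenever the Hamiltonian is finite near the origin, and it extends to normalized lower semicontinuous (lsc) solutions that need not be convex (Theorem 2.1).
- The duality gap equals the largest difference between two solutions on the state constraint set (Theorem 2.2).
- If the zero level sets of both value functions have subspaces as recession cones, there is a formula for the gap, and hence an exact criterion for uniqueness (Theorem 3.2).
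- For even Lagrangians, the criterion involves only four subspaces determined by the data (Theorem 3.3).

Proposition 3.4 shows that no criterion of this kind is valid in general. The last section treats linear control systems.

Let $L:\mathbb R^{2n}\to[0,+\infty]$ be lsc and convex, with $L(0,0)=0$. An *arc* is a locally absolutely continuous function with values in $\mathbb R^n$, defined on $[0,\infty)$ unless stated otherwise. Its cost is $J_L(x)=\int_0^\infty L(x,\dot x)\,dt$. The value function and the Hamiltonian are

$$V=\operatorname{cl}\big(\xi\mapsto\inf\{J_L(x)\mid x(0)=\xi\}\big),\qquad H(x,y)=\sup_v\{y\cdot v-L(x,v)\},$$

where cl denotes the lsc hull. The following is in force throughout.

**Assumption 1.1.** $H$ is finite on a neighborhood of $(0,0)$.

In [6], $H$ is finite everywhere and satisfies

$$-\varphi(x)-\alpha|x||y|\le H(x,y)\le\varphi(y)+\alpha|x||y|\tag{1.1}$$

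for a constant $\alpha$ and a finite convex $\varphi\ge0$ with $\varphi(0)=0$. In that case the closure in the definition of $V$ is redundant [6, Corollary 2.3].

### 1.1. The dual problem and conjugacy

The dual Lagrangian

$$M(y,w)=\sup_{x,v}\{w\cdot x+y\cdot v-L(x,v)\}$$

is lsc, convex, nonnegative, and zero at the origin, and its dual is $L$. It defines a cost $J_M$, a value function $W$, and a Hamiltonian $\overline H(y,x)=\sup_w\{x\cdot w-M(y,w)\}$. Put

$$X=\operatorname{cl}\{x\mid L(x,\cdot)\not\equiv+\infty\},\qquad Y=\operatorname{cl}\{y\mid M(y,\cdot)\not\equiv+\infty\}.$$

Arcs of finite cost stay in $X$ and $Y$ respectively, so $\operatorname{dom}V\subset X$ and $\operatorname{dom}W\subset Y$.

The convex function $-H(\cdot,y)$ has conjugate $M(y,\cdot)$ and biconjugate $\overline H(y,\cdot)$, and the interior of its domain is $\operatorname{int}X$. A convex function agrees with its biconjugate on the interior of its domain. This and the symmetric argument give

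$$\overline H(y,x)=-H(x,y)\quad\text{if }x\in\operatorname{int}X\text{ or }y\in\operatorname{int}Y.\tag{1.2}$$

Moreover, $H(x,y)>-\infty$ exactly when $L(x,\cdot)\not\equiv+\infty$. Also, $M(y,\cdot)\not\equiv+\infty$ exactly when $H(\cdot,y)$ has an affine majorant. So Assumption 1.1 means that $0\in\operatorname{int}X$ and $0\in\operatorname{int}Y$, and every result below has a dual counterpart.

We write

$$f^\sharp(y)=f^*(-y)=\sup_x\{-x\cdot y-f(x)\}.$$

The indicator and the support function of a set $S$ are $\delta_S$ and $\sigma_S$, and $\mathbb B$ is the closed unit ball. For any two arcs, the definition of $M$ gives

$$\int_s^t\big(L(x,\dot x)+M(y,\dot y)\big)\ge x(t)\cdot y(t)-x(s)\cdot y(s).\tag{1.3}$$

In particular, if both costs are finite, then $\lim_{t\to\infty}x(t)\cdot y(t)$ exists in $[-\infty,+\infty)$.

Rockafellar [14] proved $V=W^\sharp$ for strictly concave, strictly convex Hamiltonians. Goebel [5] obtained corrections for the duality gap when $n=1$. Goebel and Subbotin [7] applied this duality to the regulator with control constraints.

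### 1.2. Solutions of the Hamilton-Jacobi equation

Let $\partial f(x)$ be the regular (Fréchet) subdifferential, which for convex $f$ is the usual one.

**Definition 1.2.** A *solution* is an lsc function $f:\mathbb R^n\to[0,+\infty]$ with $f(0)=0$ such that, whenever $-y\in\partial f(x)$,

$$H(x,y)\le0\ \text{ if }x\in\operatorname{int}X,\qquad H(x,y)\ge0\ \text{ if }y\in\operatorname{int}Y.\tag{1.4}$$

A *dual solution* is an lsc function $g:\mathbb R^n\to[0,+\infty]$ with $g(0)=0$ such that (1.4) holds whenever $-x\in\partial g(y)$.

By (1.2), the dual solutions are the solutions associated with $M$. For finite $H$, (1.4) is the equation $H(x,-\partial f(x))=0$. This is the notion of Barron and Jensen [1] and Frankowska [3], and for convex $f$ it is that of [6]. When $Y=\mathbb R^n$, (1.4) is an lsc form of Soner's state constraint condition [18].

The description of extreme solutions through free and fixed endpoint problems goes back to Willems [19] for the Riccati equation. Bertsekas [2] gave such a description for Bellman's equation in discrete time. Under (1.1), the bounds $V\le f\le W^\sharp$ for convex solutions follow from [6, Lemma 2.6]. For nonconvex problems with continuous data, Motta and Sartori [9] identified the minimal nonnegative supersolution and gave sufficient conditions for uniqueness.

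### 1.3. Finite horizons

For a terminal cost $\phi$, let

$$V_\phi(\tau,\xi)=\inf\Big\{\int_0^\tau L(x,\dot x)\,dt+\phi(x(\tau))\ \Big|\ x(0)=\xi\Big\},$$

and define $W_\phi$ in the same way from $M$. The symbol e-lim denotes epi-convergence [16, Chapter 7].

The proofs in [6] use the finite horizon theory of Rockafellar and Wolenski [17] and a uniqueness theorem of Galbraith [4]. We replace these by direct arguments. Without growth conditions, minimizing arcs may develop jumps, and a jump $v$ costs $\sigma_Y(v)$. On finite horizons, duality with jumps was developed by Rockafellar [15], Pennanen and Perkkiö [10], and Hermosilla and Wolenski [8]. Lemma 2.6 below is an infinite horizon result of this type, and it uses the perturbation of the state from [13].

## 2. Equivalence

**Theorem 2.1 (equivalence).** *Under Assumption 1.1, the following statements are equivalent.*

- (a) *Every convex solution agrees with $V$ on $X$.*
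- (a′) *Every solution agrees with $V$ on $X$.*
- (b) *Every convex dual solution agrees with $W$ on $Y$.*
- (b′) *Every dual solution agrees with $W$ on $Y$.*
- (c) *$V=W^\sharp$ on $X$. Equivalently, $W=V^\sharp$ on $Y$.*
- (d) *For some proper, lsc, convex $\phi$, one has $\operatorname{e-lim}_{\tau\to\infty}V_\phi(\tau,\cdot)=V$ and $\operatorname{e-lim}_{\tau\to\infty}W_{\phi^\sharp}(\tau,\cdot)=W$.*
- (d′) *For every $\phi:\mathbb R^n\to[0,+\infty]$ with $\phi(0)=0$, one has $\operatorname{e-lim}_{\tau\to\infty}V_\phi(\tau,\cdot)=V$ and $\operatorname{e-lim}_{\tau\to\infty}W_\phi(\tau,\cdot)=W$.*
- (e) *$\lim_{t\to\infty}x(t)\cdot y(t)\ge0$ for all arcs with $J_L(x)<\infty$ and $J_M(y)<\infty$.*

*Furthermore, uniqueness of the solution on all of $\mathbb R^n$, uniqueness of the dual solution on all of $\mathbb R^n$, and the identity $V=W^\sharp$ on $\mathbb R^n$ are equivalent to one another. They hold if and only if the statements above hold and*

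$$v\cdot w\ge0\quad\text{for all }v\in\operatorname{dom}\sigma_Y,\ w\in\operatorname{dom}\sigma_X.\tag{2.1}$$

Condition (2.1) is automatic when $X=\mathbb R^n$ or $Y=\mathbb R^n$. In particular, Theorem 2.1 of [6] is a special case.

The theorem will follow from a quantitative statement. Call an arc *terminating* if it equals $0$ for all large $t$, and define

$$V^+=\operatorname{cl}\big(\xi\mapsto\inf\{J_L(x)\mid x(0)=\xi,\ x\text{ terminating}\}\big),$$

$$V^-(\xi)=\inf_z\{\sigma_Y(z-\xi)+V(z)\}.$$

Then $V^-\le V\le V^+$. Define $W^\pm$ symmetrically. The *duality gap* is

$$\Delta=\sup_{\xi,\eta}\{-\xi\cdot\eta-V(\xi)-W(\eta)\}\in[0,+\infty].$$

**Theorem 2.2 (extreme solutions).** *The functions $V^-$ and $V^+$ are convex solutions, and every solution $f$ satisfies $V^-\le f\le V^+$. Moreover,*

$$V^-=(W^+)^\sharp,\qquad V^+=(W^-)^\sharp=W^\sharp+\delta_X.\tag{2.2}$$

*For each $b\in[0,\infty)$, the following are equivalent:*

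1. *$\Delta\le b$;*
2. *$V^+\le V+b$;*
3. *$f_1\le f_2+b$ on $X$ for any two solutions $f_1,f_2$;*
4. *$\lim_{t\to\infty}x(t)\cdot y(t)\ge-b$ for all arcs with $J_L(x)<\infty$ and $J_M(y)<\infty$.*

We need four lemmas. The first says that convexity alone provides a local version of the Lipschitz properties used in [4, 17].

**Lemma 2.3.** *Let $K\subset\operatorname{int}X$ be compact and let $r>0$. There are $\rho,\kappa>0$ with $K+\rho\mathbb B\subset\operatorname{int}X$ and the following property. If $x\in K$, $|v|\le r$ and $L(x,v)\le r$, then some continuous $\bar v:x+\rho\mathbb B\to\mathbb R^n$ satisfies*

$$|\bar v(z)-v|\le\kappa|z-x|,\qquad L(z,\bar v(z))\le L(x,v)+\kappa|z-x|.$$

*Consequently, for $|z-x|\le\rho$ and all $y$,*

$$H(z,y)\ge y\cdot v-L(x,v)-\kappa|z-x|(1+|y|).\tag{2.3}$$

*Proof.* Choose $d>0$ with $K+d\mathbb B\subset\operatorname{int}X$. This compact set lies in the convex hull of finitely many points $z$ with $L(z,\cdot)\not\equiv+\infty$. Hence there is $r'\ge r$ such that each $z\in K+d\mathbb B$ admits $v_z$ with $|v_z|\le r'$ and $L(z,v_z)\le r'$.

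Put $\rho=d/\sqrt n$. For $|z-x|\le\rho$ let $\lambda_i=|z_i-x_i|/d$, so that $\sum\lambda_i\le|z-x|/\rho\le1$. Then

$$z=\Big(1-\sum\lambda_i\Big)x+\sum\lambda_i(x\pm de_i),$$

where the $i$th sign is that of $z_i-x_i$. Let $\bar v(z)$ be the same convex combination of $v$ and the vectors $v_{x\pm de_i}$. The estimates hold with $\kappa=2r'/\rho$. Testing the supremum defining $H(z,y)$ with $\bar v(z)$ gives (2.3). ∎

Apply the dual of (2.3) at the point $(0,0)$ and use (1.2). For suitable $\rho,\kappa$ and $|q|=\rho$, this gives $q\cdot v-L(x,v)\le H(x,q)\le\kappa\rho(1+|x|)$. So there is a constant $\alpha$ such that

$$|v|\le\alpha\big(1+|x|+L(x,v)\big)\quad\text{for all }x,v.\tag{2.4}$$

**Lemma 2.4.** *The functions $V^+$ and $(W^+)^\sharp$ are convex solutions.*

*Proof.* Both are lsc, convex, nonnegative, and zero at the origin. Call $f$ *dissipative* for $L$ if

$$f(x(0))\le\int_0^\tau L(x,\dot x)\,dt+f(x(\tau))\tag{2.5}$$

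for every $\tau>0$ and every arc on $[0,\tau]$.

We first show that $V^+$ is dissipative. Let $U$ be the infimum whose closure is $V^+$. It is convex, and it is dissipative by concatenation of arcs. Take a terminating arc $x_0$ of finite cost that starts in $\operatorname{ri}\operatorname{dom}U$. It stays in $\operatorname{dom}U$, so by continuity it stays in $\operatorname{ri}\operatorname{dom}U$ on some interval $[0,\tau_0]$.

Let $\tau\le\tau_0$, and let $x$ be an arc for which the right side of (2.5) is finite with $f=V^+$. Put $x_\varepsilon=(1-\varepsilon)x+\varepsilon x_0$. Then $x_\varepsilon(\tau)$ lies in $\operatorname{ri}\operatorname{dom}U$, where $U=V^+$. By convexity,

$$V^+(x_\varepsilon(0))\le U(x_\varepsilon(0))\le(1-\varepsilon)\Big(\int_0^\tau L(x,\dot x)\,dt+V^+(x(\tau))\Big)+O(\varepsilon).$$

Letting $\varepsilon\to0$ gives (2.5). Longer intervals are handled by subdivision.

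Next,

$$(W^+)^\sharp(\xi)=\sup\{-\xi\cdot y(0)-J_M(y)\mid y\text{ terminating}\}.\tag{2.6}$$

For a terminating $y$ of finite cost, (1.3) yields

$$-x(0)\cdot y(0)-J_M(y)\le\int_0^\tau L(x,\dot x)\,dt-x(\tau)\cdot y(\tau)-\int_\tau^\infty M(y,\dot y)\,dt.$$

The tail of $y$ is terminating, so $(W^+)^\sharp$ is dissipative for $L$. Symmetrically, $W^+$ and $(V^+)^\sharp$ are dissipative for $M$.

Now let $f$ be $V^+$ or $(W^+)^\sharp$, and let $-y\in\partial f(x)$. Suppose that $x\in\operatorname{int}X$ and $L(x,v)<\infty$. With $\bar v$ from Lemma 2.3, solve $\dot z=\bar v(z)$, $z(0)=x$, backward in time. Then $z(-h)=x-hv+o(h)$, and

$$f(x)+h\,y\cdot v+o(h)\le f(z(-h))\le f(x)+hL(x,v)+o(h).$$

Thus $y\cdot v\le L(x,v)$, which proves $H(x,y)\le0$.

We also have $-x\in\partial f^\sharp(y)$, and $f^\sharp$ is dissipative for $M$. If $y\in\operatorname{int}Y$, the same argument gives $\overline H(y,x)\le0$. By (1.2), this is $H(x,y)\ge0$. ∎

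**Lemma 2.5 (comparison).** *Every solution $f$ satisfies $(W^+)^\sharp\le f\le V^+$.*

*Proof.* It suffices to show $f\le V^+$ and $f^\sharp\le W^+$, since $f\ge f^{\sharp\sharp}$.

Let $x$ be a terminating arc of finite cost. Take $\theta\in(0,1)$ and a smooth probability density $\varrho$ supported in $(0,h)$, and set

$$\tilde x(t)=\theta\int\varrho(s)x(t+s)\,ds,\qquad \ell(t)=\int\varrho(s)L(x(t+s),\dot x(t+s))\,ds.$$

The arc $\tilde x$ is smooth and terminating, and it lies in $\operatorname{int}X$. The function $\ell$ is continuous and $\int_0^\infty\ell\le J_L(x)$. Jensen's inequality gives $L(\tilde x,\dot{\tilde x})\le\ell$. Finally, $\tilde x(0)\to x(0)$ as $\theta\to1$ and $h\to0$.

Since $f$ is lsc and $f(0)=0$, it is enough to prove

$$f(x(t_1))\le f(x(t_2))+\int_{t_1}^{t_2}\ell\tag{2.7}$$

for smooth terminating arcs $x$ in $\operatorname{int}X$ with $L(x,\dot x)\le\ell$, where $\ell$ is continuous. Likewise, it is enough to prove the corresponding inequality for $f^\sharp$ along smooth dual arcs.

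*The primal inequality.* Take $\rho,\kappa$ from Lemma 2.3, with $K$ the range of $x$ and $r$ a bound for $|\dot x|$ and $\ell$ on $[t_1,t_2]$. By subdivision, we may assume that $|x(t)-x(t_2)|\le\rho/4$ on $[t_1,t_2]$ and that $\gamma=f(x(t_2))<\infty$. For $k>4\gamma/\rho^2$, put $a(t)=ke^{4\kappa t}$ and

$$\mu(t)=\min_z\Big\{f(z)+\tfrac12a(t)|z-x(t)|^2\Big\}.$$

Let $z$ be a minimizer and $\beta=|z-x(t)|$. Comparison with the point $x(t_2)$ gives $\frac12a\beta^2\le\gamma+a\rho^2/32$, so $\beta\le\rho$. As the minimizers are bounded, $\mu$ is Lipschitz. With $y=a(z-x(t))$ we have $-y\in\partial f(z)$. By (1.4) and (2.3),

$$y\cdot\dot x\le\ell+\kappa\beta(1+a\beta).$$

Where $\mu$ is differentiable, its derivative equals that of the minimized expression with $z$ fixed. Therefore

$$\dot\mu=2\kappa a\beta^2-y\cdot\dot x\ge-\ell+\kappa(a\beta^2-\beta)\ge-\ell-\frac{\kappa}{4k}.\tag{2.8}$$

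Integrate, and use $\mu(t_2)\le\gamma$. As $k\to\infty$, $\mu(t_1)$ increases to $f(x(t_1))$. This proves (2.7).

*The dual inequality.* Let $y$ be a smooth terminating arc in $\operatorname{int}Y$ with $M(y,\dot y)\le\ell$. Take $\rho,\kappa$ from the dual of Lemma 2.3. Assume that $|y(t)-y(t_2)|\le\rho/4$ on $[t_1,t_2]$ and that $\gamma=f^\sharp(y(t_2))<\infty$. With $k$ and $a$ as before, let

$$\nu(t)=\max_z\Big\{-z\cdot y(t)-f(z)-\frac{|z|^2}{2a(t)}\Big\}\ge0.$$

For a maximizer $z$, put $\beta=|z|/a$. Then $0\le\nu(t)\le\gamma+a\beta\rho/4-a\beta^2/2$, so again $\beta\le\rho$ and $\nu$ is Lipschitz.

The point $q=y(t)+z/a$ lies in $\operatorname{int}Y$, and $-q\in\partial f(z)$. Thus $\overline H(q,z)=-H(z,q)\le0$. The dual of (2.3) gives $z\cdot\dot y\le\ell+\kappa\beta(1+a\beta)$. Since $\dot\nu=2\kappa a\beta^2-z\cdot\dot y$ almost everywhere, $\nu$ obeys the bound (2.8). We have $\nu(t_2)\le\gamma$, and $\nu(t_1)$ increases to $f^\sharp(y(t_1))$ as $k\to\infty$. The dual inequality follows. ∎

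**Lemma 2.6.** $V^-=(W^+)^\sharp$.

*Proof.* Let $y$ be terminating with finite cost. By (1.3), $-z\cdot y(0)-J_M(y)\le V(z)$ for all $z$. As $y(0)\in Y$, it follows that

$$-\xi\cdot y(0)-J_M(y)\le\sigma_Y(z-\xi)+V(z).$$

By (2.6), $(W^+)^\sharp\le V^-$.

For the converse, fix $\xi$ with $r=(W^+)^\sharp(\xi)<\infty$. For a positive integer $k$ and $a\in L^1([0,k];\mathbb R^n)$, let

$$\Phi_k(a)=\inf\Big\{\int_0^kL(x+a,\dot x)\,dt\ \Big|\ x(0)=\xi\Big\}.$$

This function is convex and nonnegative, and it vanishes at $a\equiv-\xi$. Given $w\in L^\infty$, put $y(t)=-\int_t^kw$. Write $z=x+a$ and $v=\dot x$, which range independently over $L^1$. Integration by parts and the interchange of supremum and integral [16, Theorem 14.60] give

$$\Phi_k^*(w)=\xi\cdot y(0)+\sup_{z,v}\int_0^k\big(w\cdot z+y\cdot v-L(z,v)\big)=\xi\cdot y(0)+\int_0^kM(y,\dot y).$$

Extended by zero, $y$ is terminating, so $\Phi_k^{**}(0)\le r$. The biconjugate is the lsc hull of $\Phi_k$ in the norm topology. Hence there are $a_k$ and $x_k$ with

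$$x_k(0)=\xi,\qquad\|a_k\|_1\le\frac1k,\qquad\int_0^k\ell_k\le r+\frac1k,\qquad\text{where }\ell_k=L(x_k+a_k,\dot x_k).$$

By (2.4) and Gronwall's inequality, the $x_k$ are bounded, with bounded variation, uniformly in $k$ on each bounded interval. By Helly's theorem, a subsequence converges pointwise on $[0,\infty)$ to a function $x$ of locally bounded variation.

For $0<h<1$, write $u^h(t)=\frac1h\int_t^{t+h}u$. Jensen's inequality gives

$$L\Big(x_k^h(t)+a_k^h(t),\frac{x_k(t+h)-x_k(t)}h\Big)\le\ell_k^h(t).$$

For almost every $t$, the arguments on the left converge to $(x^h(t),\dot x^h(t))$. By Fatou's lemma,

$$J_L(x^h)\le\liminf_k\int_0^k\min\{1,t/h\}\,\ell_k(t)\,dt.\tag{2.9}$$

Now fix $(y,w)\in\operatorname{dom}M$, and let $R$ bound all $|x_k|$ on $[0,1]$. We have $\ell_k\ge y\cdot\dot x_k+w\cdot(x_k+a_k)-M(y,w)$. Hence

$$\int_0^h(1-t/h)\,\ell_k(t)\,dt\ge y\cdot(x_k^h(0)-\xi)-|w|(hR+1/k)-hM(y,w).$$

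Together with (2.9), this yields

$$V(x^h(0))+y\cdot(x^h(0)-\xi)\le r+h\big(R|w|+M(y,w)\big).$$

Let $h\to0$ and then take the supremum over $y$. We obtain $V(x(0+))+\sigma_Y(x(0+)-\xi)\le r$, so $V^-(\xi)\le r$. ∎

*Proof of Theorem 2.2.* Lemmas 2.4–2.6 show that $V^-$ and $V^+$ are the least and the greatest solution. The dual of Lemma 2.6 gives $V^+=(W^-)^\sharp$. Also,

$$(W^-)^\sharp(\xi)=\sup_{\eta,y}\{\xi\cdot(y-\eta)-\sigma_X(y-\eta)-\xi\cdot y-W(y)\}=\delta_X(\xi)+W^\sharp(\xi).$$

This proves (2.2).

Statement 1 says that $W^\sharp\le V+b$. By (2.2) and $\operatorname{dom}V\subset X$, this is statement 2. Since $\operatorname{dom}W\subset Y$, we have $W^\sharp(\xi)\le\sigma_Y(z-\xi)+W^\sharp(z)$ for all $\xi,z$. Therefore

$$\Delta\le b\quad\Longrightarrow\quad W^\sharp\le V^-+b.\tag{2.10}$$

So statement 1 gives $V^+\le V^-+b$ on $X$, which is statement 3. In turn, 3 implies 2 because $V^-\le V$.

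Along arcs of finite cost, $V(x(t))\le\int_t^\infty L(x,\dot x)\to0$, and likewise $W(y(t))\to0$. Thus 1 implies 4. Conversely, 4 and (1.3) give $J_L(x)+J_M(y)+x(0)\cdot y(0)\ge-b$. Taking infima and closures gives 1. ∎

*Proof of Theorem 2.1.* We show that each statement is equivalent to $\Delta=0$, a condition symmetric in $L$ and $M$.

If $\Delta=0$, then $V^-=V=V^+$ on $X$, which gives (a′) and hence (a). Statement (a) implies $V=V^+$. By (2.2), the first form of (c) is exactly $V=V^+$, and by Theorem 2.2 this is equivalent to $\Delta=0$. Symmetry covers (b), (b′), and the second form of (c). Statement (e) is statement 4 with $b=0$.

Suppose that $\Delta=0$, and let $\phi$ be as in (d′). If $x$ is terminating, then $V_\phi(\tau,x(0))\le J_L(x)$ for large $\tau$. So the upper epi-limit of $V_\phi(\tau,\cdot)$ is at most $V^+=V$. If $y$ is terminating, then for large $\tau$ and all $\xi$, (1.3) gives

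$$V_\phi(\tau,\xi)\ge-\xi\cdot y(0)-J_M(y).$$

Also $V_\phi(\tau,\cdot)=+\infty$ off $X$. So the lower epi-limit is at least $(W^+)^\sharp+\delta_X=V$. This and the dual argument prove (d′).

Statement (d′) implies (d), with $\phi=0$ and $\phi^\sharp=\delta_{\{0\}}$. Assume (d). By (1.3) and Fenchel's inequality,

$$V_\phi(\tau,\xi)+W_{\phi^\sharp}(\tau,\eta)\ge-\xi\cdot\eta$$

whenever both terms are less than $+\infty$. Passing to the limit along recovery sequences gives $\Delta=0$.

It remains to treat uniqueness on $\mathbb R^n$, which means $V^-=V^+$. This holds if and only if $\Delta=0$ and $\operatorname{dom}V^-\subset X$. Now $\operatorname{dom}V^-=\operatorname{dom}V-\operatorname{dom}\sigma_Y$, where $0\in\operatorname{dom}V\subset X$ and $\operatorname{dom}\sigma_Y$ is a cone. So the inclusion says that $-\operatorname{dom}\sigma_Y$ lies in the recession cone of $X$. That cone is the polar of $\operatorname{dom}\sigma_X$ [12, Corollary 14.2.1], and we obtain (2.1).

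Since (2.1) is symmetric, primal and dual uniqueness are equivalent. They imply $V=V^-=(W^+)^\sharp=W^\sharp$. Conversely, if $V=W^\sharp$ on $\mathbb R^n$, then $\Delta=0$, and (2.10) gives $V^-\ge V=V^+$. ∎

**Remark 2.7.** Assumption 1.1 cannot simply be omitted. Let $n=1$ and $L(x,v)=\frac12(x^2+v^2)+\delta_{[0,\infty)}(x)$. Then $V(\xi)=\frac12\xi^2+\delta_{[0,\infty)}(\xi)$ and $W(\eta)=\frac12\min\{\eta,0\}^2$, so (c) holds. But $\delta_{\{0\}}$ satisfies Definition 1.2, so (a) fails.

## 3. Zero level sets and exact conditions

Theorem 3.4 of [6] follows at once from (1.3). If optimal arcs approach compact sets $C$ and $D$ with $C\cdot D\ge0$, then $V(\xi)+W(\eta)+\xi\cdot\eta\ge0$, so $\Delta=0$. We now look for conditions that are also necessary. Put

$$Z_L=\{L=0\},\qquad Z_M=\{M=0\},\qquad C_0=\{V=0\},\qquad D_0=\{W=0\}.$$

By (2.4), every $(x,v)$ in the recession cone $Z_L^\infty$ satisfies $|v|\le\alpha|x|$. So the lineality space of $Z_L$ is the graph of a linear map defined on a subspace of $\mathbb R^n$. Let $N_L$ be the largest subspace of its domain that this map sends into itself, and let $F_L:N_L\to N_L$ be the restriction.

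An lsc convex function that is constant on one line is constant on all parallel lines. Hence, for $c\in N_L$,

$$L(x+c,v+F_Lc)=L(x,v),\qquad w\cdot c+y\cdot F_Lc=0\ \text{ for all }(y,w)\in\operatorname{dom}M.\tag{3.1}$$

Define $N_M$ and $F_M$ in the same way from $Z_M$. Let $P$ and $Q$ be the orthogonal projections onto $N_L^\perp$ and $N_M^\perp$. By (3.1), whenever $J_M(y)<\infty$,

$$y_N=(I-P)y\quad\text{solves}\quad\dot y_N=-F_L^Ty_N\ \text{ in }N_L.\tag{3.2}$$

**Lemma 3.1.** *The set $C_0$ consists of the initial points of arcs of zero cost, and its lineality space is $N_L$. The recession cone of $C_0$ is a subspace if $C_0$ is bounded, if $L$ is even, or if $Z_L^\infty$ is a subspace.*

*Proof.* Suppose that $x_k(0)\to c$ and $J_L(x_k)\to0$. As in Lemma 2.6, a subsequence converges pointwise to some $x$ with $x(0)=c$. By (2.4), $|x(t)-x(s)|\le\alpha\int_s^t(1+|x|)$, so $x$ is an arc. Jensen's inequality and lower semicontinuity give $L\big(x^h(t),(x(t+h)-x(t))/h\big)=0$. Letting $h\to0$ shows that $J_L(x)=0$. This proves the first claim.

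Let $c$ be a recession direction of $C_0$, and take arcs $x_k$ of zero cost from $kc$. For each $\lambda>0$, the arcs $\lambda x_k/k$ have zero cost once $k\ge\lambda$. By the preceding argument, a subsequence of $x_k/k$ converges to an arc $x$ from $c$ whose positive multiples all have zero cost. Thus $(x,\dot x)\in Z_L^\infty$ almost everywhere. If $Z_L^\infty$ is a subspace, then $-x$ has the same property, and $-c$ is a recession direction too. The cases of bounded $C_0$ and even $L$ are clear.

If both $c$ and $-c$ are recession directions, the sum $u$ of the corresponding arcs satisfies $u(0)=0$ and $|\dot u|\le\alpha|u|$. So $u=0$, and $(x,\dot x)$ lies in the lineality space of $Z_L$. The span of the values of $x$ is then an invariant subspace, so $c\in N_L$. Conversely, for $c\in N_L$ the arc $e^{tF_L}c$ has zero cost. ∎

**Theorem 3.2 (the duality gap).** *Suppose that the recession cones of $C_0$ and $D_0$ are subspaces. If $F_L$ or $F_M$ has an eigenvalue with positive real part, then $\Delta=+\infty$. Otherwise,*

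$$\Delta=\sup\{-c\cdot d\mid c\in C_0,\ d\in D_0\}.\tag{3.3}$$

*Thus statements (a)–(e) of Theorem 2.1 hold if and only if*

- (i) *all eigenvalues of $F_L$ and $F_M$ have nonpositive real parts, and*
- (ii) *$c\cdot d\ge0$ for all $c\in C_0$, $d\in D_0$.*

For compact $C_0$ and $D_0$, condition (i) is vacuous. Under (1.1), the last assertion then reduces to [6, Corollary 3.5].

*Proof.* All nonempty level sets of $V$ have the same recession cone [12, Theorem 8.7], which by Lemma 3.1 is $N_L$. So $V=V\circ P$, and the level sets of $V$ in $N_L^\perp$ are bounded. The same holds for $W$, $Q$ and $N_M$.

Suppose that $F_L$ has an eigenvalue with positive real part. Then $\dot\eta=-F_L^T\eta$ has a nonzero solution in $N_L$ that decays exponentially. Assume, for a contradiction, that $\Delta<\infty$. Then $V^+\le\Delta$ on $N_L$. So for each $c\in N_L$ there is a terminating arc with $|x(0)-c|\le1$ and $J_L(x)\le\Delta+1$.

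Along this arc $V(x(t))\le\Delta+1$, so $|Px(t)|\le R$ with $R$ independent of $c$. Put $x_N=(I-P)x$. By (3.1) and (2.4),

$$|\dot x-F_Lx_N|\le\alpha\big(1+R+L(x,\dot x)\big).$$

Since $\frac d{dt}(x\cdot\eta)=(\dot x-F_Lx_N)\cdot\eta$ and $x$ terminates,

$$|x(0)\cdot\eta(0)|\le\alpha(1+R)\|\eta\|_1+\alpha(\Delta+1)\|\eta\|_\infty.$$

This is false when $c$ is a large multiple of $\eta(0)$. Hence $\Delta=+\infty$. The case of $F_M$ is symmetric.

Now assume (i), and let $b$ be the supremum in (3.3). Clearly $\Delta\ge b$, so we may assume $b<\infty$. As $N_L\subset C_0$ and $N_M\subset D_0$ are subspaces, this forces $N_L\perp D_0$ and $N_M\perp C_0$.

Let $x$ and $y$ have finite costs. Since $V(x(t))\to0$, the function $Px$ is bounded, and its cluster points as $t\to\infty$ lie in $C_0$. Similarly, $Qy$ is bounded, with cluster points in $D_0$. From $N_L\perp N_M$ and $N_L\perp D_0$ we get

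$$y_N(t)=(I-P)Qy(t)\to0.$$

By (i), no nonzero solution of (3.2) tends to zero. Hence $y(t)\perp N_L$ for all $t$, and symmetrically $x(t)\perp N_M$. These relations give $x\cdot y=Px\cdot Qy$. So $\lim x(t)\cdot y(t)=c\cdot d\ge-b$ for some $c\in C_0$ and $d\in D_0$. By Theorem 2.2, $\Delta\le b$. ∎

Condition (ii) still refers to arcs. When $L$ is even, that is, $L(-x,-v)=L(x,v)$, this reference can be removed. Put $S_L=\operatorname{span}Z_L+N_L\times N_L$, and for real $\omega$ let

$$E_L(\omega)=\{c\in\mathbb C^n\mid(c,i\omega c)\in S_L+iS_L\}.$$

Note that $N_L\subset E_L(\omega)$. Define $S_M$ and $E_M(\omega)$ likewise.

**Theorem 3.3 (a frequency test).** *Suppose that $L$ is even. Statements (a)–(e) of Theorem 2.1 hold if and only if (i) holds and*

$$c\cdot\bar d=0\quad\text{for all }\omega\in\mathbb R,\ c\in E_L(\omega),\ d\in E_M(\omega).\tag{3.4}$$

The test depends only on the spans and the lineality spaces of $Z_L$ and $Z_M$.

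*Proof.* The function $M$ is even as well, so Theorem 3.2 applies, and (ii) becomes $C_0\perp D_0$. We show that under (i) this is equivalent to (3.4).

Let $c\in E_L(\omega)$. The graph of $F_L$ lies in $Z_L$. Hence there is $m\in N_L+iN_L$ such that $\zeta=(c,i\omega c-m)$ lies in the complex span of $Z_L$. Being convex and symmetric, $Z_L$ is a neighborhood of $0$ in its real span. So for small $\varepsilon>0$, we have $\varepsilon\operatorname{Re}(e^{i\omega t}\zeta)\in Z_L$ for all $t$. Solve

$$\dot u=F_Lu-\varepsilon\operatorname{Re}(e^{i\omega t}m),\qquad u(0)=0,$$

in $N_L$. The arc $x=\varepsilon\operatorname{Re}(e^{i\omega t}c)+u$ satisfies

$$(x,\dot x)=\varepsilon\operatorname{Re}(e^{i\omega t}\zeta)+(u,F_Lu)\in Z_L.$$

Thus $\varepsilon\operatorname{Re}c\in C_0$. The same applies to $ic$, so $E_L(\omega)$ lies in the complex span of $C_0$. With the dual statement, this shows that $C_0\perp D_0$ implies (3.4).

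Conversely, assume (i) and (3.4). In particular, $N_L\perp N_M$. Let $x$ and $y$ have zero cost, and put $p=Px$ and $q=Qy$. These functions are bounded, and $(p,\dot p)\in S_L$ and $(q,\dot q)\in S_M$ almost everywhere. Fix $\omega$ and set

$$c_T=\frac1T\int_0^Te^{-i\omega t}p(t)\,dt,\qquad d_T=\frac1T\int_0^Te^{-i\omega t}q(t)\,dt.$$

The corresponding average of $\dot p$ is $i\omega c_T+O(1/T)$. So the cluster points of $c_T$ as $T\to\infty$ lie in $E_L(\omega)$. Likewise, those of $d_T$ lie in $E_M(\omega)$.

The function $y_N=(I-P)q$ is a bounded solution of (3.2). By (i), it is a trigonometric polynomial, that is, a finite sum of terms $e^{i\omega t}a_\omega$ with real $\omega$. Its coefficient at $\omega$ is $\lim(I-P)d_T$, which vanishes because $E_M(\omega)\perp N_L$. Hence $y(t)\perp N_L$ for all $t$, and symmetrically $x(s)\perp N_M$ for all $s$. It follows that $x(s)\cdot y(t)=p(s)\cdot q(t)$ is bounded.

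The definition of $M$, applied to $\pm(x(s),\dot x(s))\in Z_L$, gives

$$\dot x(s)\cdot y(t)+x(s)\cdot\dot y(t)=0$$

for all $s$ and $t$ outside a null set. So $x(s+r)\cdot y(t+r)$ does not depend on $r\ge0$. In other words, $x(s)\cdot y(t)=R(s-t)$ for a bounded continuous function $R$ on $\mathbb R$.

For real numbers $s_j,t_k$ and large $r$, the matrix with entries $R(s_j-t_k)=x(s_j+r)\cdot y(t_k+r)$ has rank at most $n$. Thus the translates of $R$ span a space of dimension at most $n$. On this space, translations form a bounded continuous one-parameter group of matrices. So $R$ is a trigonometric polynomial. Its coefficient at $\omega$ is

$$\lim_{T\to\infty}\frac1{T^2}\int_0^T\!\!\int_0^Te^{-i\omega(s-t)}R(s-t)\,ds\,dt=\lim_{T\to\infty}c_T\cdot\bar d_T=0,$$

by (3.4). Therefore $x(0)\cdot y(0)=R(0)=0$. By Lemma 3.1, $C_0\perp D_0$. ∎

The subspace hypothesis of Theorem 3.2 is needed, even under (1.1). Write $\|\cdot\|_p$ for the $\ell^p$ norm on $\mathbb R^2$.

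**Proposition 3.4.** *For $1<p<\infty$, let $G_p(x)=(\|x\|_p-x_1)^2$ and*

$$H(x,y)=|y_1|+\max\{|y_2|-1,0\}-G_p(x).$$

*This Hamiltonian satisfies (1.1). The zero sets and the domains of $L$ and $M$ do not depend on $p$, and (i) and (ii) hold for every $p$. Yet the solution is unique if and only if $p\le3/2$.*

*Proof.* Condition (1.1) holds with $\varphi(x)=G_p(x)+|x_1|+|x_2|$. The Lagrangians are

$$L(x,v)=G_p(x)+|v_2|+\delta_{[-1,1]^2}(v),\qquad M(y,w)=|y_1|+\max\{|y_2|-1,0\}+G_p^*(w).$$

The function $G_p$ vanishes exactly on $[0,\infty)\times\{0\}$. Since $\nabla G_p(0)=0$, its conjugate vanishes only at $0$.

Also, $G_p$ is the square of the support function of $B-e_1$, where $B$ is the unit ball of the dual norm. So $\operatorname{dom}G_p^*$ is the cone generated by $B-e_1$, which is $\{w_1<0\}\cup\{0\}$. None of these sets depends on $p$. We have

$$C_0=[0,\infty)\times\{0\},\qquad D_0=\{0\}\times[-1,1],\qquad N_L=N_M=\{0\},$$

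so (i) and (ii) hold.

For $a\ne0$, $G_p(t,a)\sim p^{-2}|a|^{2p}t^{2-2p}$ as $t\to\infty$. If $p>3/2$, the arcs $x(t)=(t,1)$ and $y(t)=(0,-1)$ have finite costs and $x\cdot y=-1$. So (e) fails.

Let $p\le3/2$ and $J_L(x)<\infty$. Then $x_2(t)$ has a limit $a$, and $x_1(t)\le x_1(0)+t$. The function $G_p$ is nonincreasing in $x_1$ and nondecreasing in $|x_2|$. If $a\ne0$, then eventually $G_p(x(t))\ge G_p(x_1(0)+t,a/2)$, which is not integrable. So $a=0$.

Choose $t_k\to\infty$ with $\varepsilon_k=G_p(x(t_k))\to0$. From $x(t_k)$, move the second coordinate to zero at unit speed. This costs at most $|x_2(t_k)|(1+\varepsilon_k)$. Then move the first coordinate to zero at unit speed. This is free if $x_1(t_k)\ge0$. Otherwise $4x_1(t_k)^2\le\varepsilon_k$, and it costs at most $\varepsilon_k^{3/2}$.

Thus $V^+(x(0))\le J_L(x)$. Hence $V^+=V$, and the solution is unique. ∎

When $C_0$ or $D_0$ has a recession direction outside its lineality space, statement (e) remains exact. The proposition shows that it cannot in general be replaced by a condition on the zero sets and domains of $L$ and $M$.

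## 4. Applications to linear control systems

Consider the problem

$$\text{minimize }\int_0^\infty\ell(Cx(t),u(t))\,dt\quad\text{subject to}\quad\dot x=Ax+Bu,\ x(0)=\xi.\tag{4.1}$$

Assume that $\ell\ge0$ is lsc, convex, finite near the origin, and zero at the origin, and that its zero set is bounded. Then $\ell^*$ has the same properties. Constraints on the output and the control can be included in $\ell$.

The Lagrangian of (4.1) is lsc because $\ell$ has bounded level sets. It and its dual [12, Theorem 16.3] are

$$L(x,v)=\min\{\ell(Cx,u)\mid Ax+Bu=v\},\qquad M(y,w)=\min\{\ell^*(p,B^Ty)\mid C^Tp-A^Ty=w\}.$$

Taking $u=0$ and $p=0$ shows that Assumption 1.1 holds. Let $\mathcal N$ be the unobservable subspace of $(A,C)$ and $\mathcal R$ the reachable subspace of $(A,B)$.

### 4.1. Constrained regulators

**Corollary 4.1.** *For problem (4.1), statements (a)–(e) of Theorem 2.1 hold if and only if the following three conditions are met:*

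1. *no unobservable eigenvalue of $(A,C)$ has positive real part;*
2. *no uncontrollable eigenvalue of $(A,B)$ has negative real part;*
3. *$c\cdot d\ge0$ for all $c\in C_0$, $d\in D_0$.*

*If $\ell$ vanishes only at the origin and is differentiable there, the third condition is $\mathcal N\subset\mathcal R$.*

*Proof.* The functions $Cx$ and $v-Ax$ are bounded on $Z_L$. So $Z_L^\infty=\{(x,Ax)\mid Cx=0\}$, and similarly $Z_M^\infty=\{(y,-A^Ty)\mid B^Ty=0\}$. Both are subspaces, so Theorem 3.2 applies by Lemma 3.1. Here $F_L$ is $A$ restricted to $N_L=\mathcal N$, and $F_M$ is $-A^T$ restricted to $N_M=\mathcal R^\perp$. This gives the first assertion.

Under the additional hypothesis, $\ell^*$ also vanishes only at the origin. Then $Z_L=Z_L^\infty$ and $Z_M=Z_M^\infty$, so $C_0=\mathcal N$ and $D_0=\mathcal R^\perp$. ∎

For example, take $\ell(z,u)=|z|^2+|u|^2+\delta_K(z,u)$, where $K$ is any closed convex set with $0\in\operatorname{int}K$. Then $Y=\mathbb R^n$. The value function is the only solution on $\mathbb R^n$ exactly when conditions 1 and 2 hold and $\mathcal N\subset\mathcal R$.

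Corollary 4.1 of [6] gives the sufficient condition that $(A,C)$ be detectable and $(-A,B)$ stabilizable. It concerns convex solutions, and it allows neither state constraints nor unobservable or uncontrollable eigenvalues on the imaginary axis.

### 4.2. Energy and fuel

Let $C=0$, so that $V=0$ and $X=C_0=\mathbb R^n$.

For the running cost $|u|^2$, the solution is unique exactly when $(A,B)$ is controllable and $A$ has no eigenvalue with positive real part. This agrees with the criterion of Priola and Zabczyk [11] for null controllability with vanishing energy.

For the running cost $|u|$, the Hamiltonian is $y\cdot Ax+\delta_{\mathbb B}(B^Ty)$, which lies outside the scope of [6] when $B\ne0$. Here

$$D_0=\{\eta\mid|B^Te^{-tA^T}\eta|\le1\text{ for all }t\ge0\},$$

and the third condition of Corollary 4.1 says that $D_0=\{0\}$. This fails if $(A,B)$ is not controllable, or if $A$ has an eigenvalue with nonnegative real part. In the remaining case, the dual system is observable, so a bounded output forces $e^{-tA^T}\eta$ to be bounded, and hence $\eta=0$.

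Thus the solution is unique exactly when $(A,B)$ is controllable and all eigenvalues of $A$ have negative real parts. The controlled harmonic oscillator therefore has a unique solution for the energy cost but not for the fuel cost. In Theorem 3.3 the failure occurs at the natural frequency of the oscillator.
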